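# Blind phase retrieval of all multiband signals at the optimal sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of multiband signals with unknown band locations from amplitude samples. The scheme of Yapar, Pohl and Boche recovers almost every such signal at eight times the Landau rate. We show that any rate above four times the Landau rate suffices for *every* complex signal, with arbitrary band positions and widths. For real signals, any rate above twice the Landau rate suffices. The factor four is optimal for robust recovery by periodic systems, and the factor two is optimal for real periodic systems, even if the bands are known. If only almost every complex signal is required, the factor eight can be lowered to any number above two.

## 1. Introduction

Phase retrieval asks for a signal when only the moduli of linear measurements are recorded. In $\mathbb C^d$, about $4d$ measurements are sufficient and necessary [2, 3]. For $k$-sparse vectors with unknown support, $4k-2$ generic measurements suffice, and $2k$ in the real case [4]. For bandlimited functions, real signals are determined by amplitude samples at twice the Nyquist rate [5], and almost all complex signals at four times that rate [6]. Later work reached all complex signals at the same rate with two filters [7, 8, 9]. These sampling theorems assume that the band is known.

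If a signal occupies unknown bands of total length $B$, linear sampling already needs the rate $2B$, unless this exceeds the Nyquist rate [10]. Yapar, Pohl and Boche [1] placed a phase retrieval stage behind such a blind sampler and obtained the rate $8B$ for almost every signal. We know of no later improvement. Using [7, 8, 9] as the second stage still multiplies the factors two and four. Applying [4] at each sampling instant leaves one unknown phase per instant, and these phases cannot be linked across zeros of the signal.

Here we show that the two factors need not be multiplied. One fixed system determines all complex signals at a rate arbitrarily close to $4B$, and all real signals at a rate arbitrarily close to $2B$ (Theorem 1). Matching lower bounds are given in Theorem 2, and Theorem 3 treats almost all signals. No phase propagation is used for Theorem 1. Instead, the Wronskian of the band components of two signals has few zeros near some sampling instant. There the two signals resemble polynomials of low degree, which finitely many measurements distinguish.

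Several ingredients are borrowed. Intensities of combined delays occur in [6, 11], and multicoset sampling in [10]. The dimension count follows [2, 4]. Controlling zeros of linear combinations by a Wronskian is a classical idea of H. Cartan; see also [12, 13].

## 2. Signal Model and Notations

**General notations.** We use the Fourier transform $\widehat x(f)=\int x(t)e^{-2\pi\mathrm ift}\,dt$ and call the support of $\widehat x$ the spectrum of $x$. The space $\mathcal{PW}_S$ consists of the $L^2$ functions with spectrum in $S$. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $\kappa=\dim_{\mathbb R}\mathbb K$. We write $x\sim y$ if $y=\lambda x$ with $|\lambda|=1$. Zeros are counted with multiplicity.

A bounded function $g$ with spectrum in $[f-\beta/2,f+\beta/2]$ is entire, and

$$|e^{-2\pi\mathrm ifz}g(z)|\le\|g\|_\infty\,e^{\pi\beta|\operatorname{Im}z|},\qquad z\in\mathbb C. \tag{1}$$

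By Bernstein's inequality its derivatives are bounded on $\mathbb R$, so (1) applies to them too.

**Signal model.** Fix $N\in\mathbb N$ and $0<B\le2F$. A set $S\subset[-F,F]$ is *admissible* if it is a union of at most $N$ closed intervals of total length at most $B$. For $p\in\{2,\infty\}$, let $\mathcal M^p$ be the set of $x\in L^p(\mathbb R)$ with spectrum in some admissible set. Then $\mathcal M^2\subset\mathcal M^\infty$. The signals of [1] occupy $N$ cells of a fixed grid of width $\Omega$. They belong to $\mathcal M^2$ with $B=N\Omega$, which is their Landau rate.

After merging intervals that meet, smooth frequency cutoffs split every $x\in\mathcal M^\infty$ into at most $N$ bounded *components*, one for each interval. A *pair space* is the complex span $E$ of the components of two signals $x,y\in\mathcal M^\infty$, not both zero. It contains $x$ and $y$, and $\dim E\le2N$.

## 3. Measurement Setup

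**Tapped delay line.** The signal passes a delay line with $K$ taps of spacing $\delta$. Each of $M$ branches combines the taps linearly and samples the intensity with period $T$:

$$c^x_m[n]=|\mathbf a_m^*\mathbf x[n]|^2,\qquad \mathbf x[n]=\big(x(nT-j\delta)\big)_{j=0}^{K-1}, \tag{2}$$

where $\mathbf a_1,\dots,\mathbf a_M\in\mathbb K^K$ and $n\in\mathbb Z$. The total rate is $M/T$.

For $x\in\mathcal M^2$, this can be built from the modulators, low-pass filters and delays used in [1]. If $(L_0+\frac12)/T\ge F$, then multiplying a branch signal by $\sum_{|l|\le L_0}e^{2\pi\mathrm ilt/T}$ and low-pass filtering with cutoff $1/(2T)$ preserves its values on $T\mathbb Z$.

We call a system *robust* on a class of signals if for all $\tau,\varepsilon>0$ there is an $\eta>0$ such that, for all $x,y$ in the class with $\|x\|_\infty,\|y\|_\infty\le1$,

$$\sup_{m,n}\big|c^x_m[n]-c^y_m[n]\big|\le\eta\quad\Longrightarrow\quad\min_{|\lambda|=1}\ \sup_{|t|\le\tau}|x(t)-\lambda y(t)|\le\varepsilon .$$

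**Specification of parameters.** For an arbitrary $T>0$, put

$$w=\lfloor2BT\rfloor,\qquad K=w+2N,\qquad M=\kappa(w+4N-3)+2. \tag{3}$$

The weights are chosen with the help of a standard count.

**Lemma 1.** *Let $\mathcal Q$ be a semialgebraic set of nonzero Hermitian matrices over $\mathbb K$ whose real dimension is less than $M$. For almost every $(\mathbf a_1,\dots,\mathbf a_M)$, no $\mathbf Q\in\mathcal Q$ satisfies $\mathbf a_m^*\mathbf Q\mathbf a_m=0$ for all $m$. This holds for any $M$ and any matrix size.*

*Proof.* For fixed $\mathbf Q$, each equation is a nontrivial polynomial condition on a separate vector. So the solutions have codimension at least $M$. The set of all solutions $(\mathbf Q,\mathbf a_1,\dots,\mathbf a_M)$ therefore has smaller dimension than the space of weights, and its projection to that space is a null set. ∎

For an entire function $h$ let $\mathbf v(h)=(h(-j))_{j=0}^{K-1}$. This map is injective on polynomials of degree less than $K$. A two-dimensional subspace $U\subset\mathbb K[z]$ is a *low plane* if it has a basis $p,q$ with

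$$\deg p<\deg q<K,\qquad \deg p+\deg q\le w+4N-3 .$$

We may take $p,q$ monic and remove the term $z^{\deg p}$ from $q$. This leaves $\deg p+\deg q-1\le w+4N-4$ parameters in $\mathbb K$. For given $U$, the Hermitian matrices with range in $\mathbf v(U)$ have $\kappa+2$ real parameters. As $U$ varies, they form a semialgebraic cone of dimension at most $\kappa(w+4N-4)+\kappa+2=M$. Its elements of norm one form a set of dimension less than $M$.

By Lemma 1, and since $M\ge K$, almost every choice of weights has the following two properties.

- **(A1)** The vectors $\mathbf a_m$ span $\mathbb K^K$.
- **(A2)** If $U$ is a low plane and $\mathbf Q\ne0$ is Hermitian over $\mathbb K$ with range in $\mathbf v(U)$, then $\mathbf a_m^*\mathbf Q\mathbf a_m\neq0$ for some $m$.

We fix such weights. The spacing $\delta$ will be taken small.

## 4. Signal Recovery

We prove in four steps that the samples (2) determine the signal. The essential point is that the constants in Step II do not depend on the signals.

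### I. Logarithmic derivatives

We use Landau's lemma [14, §3.9, Lemma α]. Suppose that $g$ is holomorphic and $|g/g(z_0)|<e^{A}$ on $|z-z_0|\le r$, where $A>1$. Then

$$\frac{g'(z)}{g(z)}=\sum_\zeta\frac1{z-\zeta}+O(A/r),\qquad|z-z_0|\le r/4,$$

with an absolute implied constant. The sum runs over the zeros with $|\zeta-z_0|\le r/2$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $g\not\equiv0$ be entire with $g(z)=O(e^{\sigma|z|})$, $\sigma>0$. For all large $R$, the function $g$ has at most $C_0\sigma R$ zeros in $|z|\le R$, and*

$$\int_{-R}^R\Big|\frac{g'}{g}(t+\mathrm is)\Big|^{1/2}dt\le C_0\sqrt\sigma\,R\qquad\text{for all }|s|\le T/2 .$$

*Proof.* Fix $z_0$ with $g(z_0)\ne0$. For large $R$, Landau's lemma applies with $r=8R$ and $A=9\sigma R$. On the segments of integration it gives $g'/g=\sum_\zeta(z-\zeta)^{-1}+O(\sigma)$. By Jensen's formula, the number $Z$ of zeros in the sum is at most $9\sigma R/\log2$. They include all zeros in $|z|\le R$.

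The sum is estimated by Kolmogorov's classical argument. Let $\phi$ be the part with $\operatorname{Im}\zeta\le s$, if it is nonempty. In the half-plane $\operatorname{Im}z>s$ we have $\operatorname{Re}(\mathrm i\phi)>0$. Hence $u=\operatorname{Re}\sqrt{\mathrm i\phi}$ is positive and harmonic there, and $|\phi|^{1/2}\le\sqrt2\,u$. Since $u$ majorizes the Poisson integral of its boundary values,

$$\frac1{2\pi R}\int_{-R}^Ru(t+\mathrm is)\,dt\le u\big(\mathrm i(s+R)\big)\le(Z/R)^{1/2}.$$

The zeros with $\operatorname{Im}\zeta>s$ are handled in the same way in the half-plane below the line. Subadditivity of the square root finishes the proof. ∎

### II. Choice of a sampling instant

Let $D_n=\{z\in\mathbb C:|z-nT|<T/2\}$. These discs are disjoint. The Wronskian of a finite-dimensional space of entire functions means the Wronskian of a basis. It is not identically zero, and it is unique up to a constant factor.

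**Lemma 3.** *There are $J\in\mathbb N$ and $C>0$, depending only on $N,B,F,T$, such that for every pair space $E$ some $n\in\mathbb Z$ has both of the following properties.*

*(i) The Wronskian of $E$ has at most $w$ zeros in $D_n$.*

*(ii) If $g\in E$ and $g(nT+z)=\sum_ju_jz^j$, then*

$$\sum_{j>J}|u_j|^2r^{2j}\le Cr^2\sum_{j\le J}|u_j|^2r^{2j},\qquad0<r\le T/4. \tag{4}$$

*Proof.* The constants $C_1,C_2,\dots$ below depend only on $N,B,F,T$. Choose a basis $g_1,\dots,g_k$ of $E$ among the components. Let $W_j$ be the Wronskian of $g_1,\dots,g_j$, and put $W_0=1$.

*Many discs satisfy (i).* The spectrum of $g_j$ lies in an interval with centre $f_j$ and length $\beta_j$, where $\sum_j\beta_j\le2B$. Each term of the determinant $W_k$ contains exactly one derivative, possibly of order zero, of each $g_j$. So (1) gives

$$e^{-2\pi\mathrm i(f_1+\dots+f_k)z}\,W_k(z)=O\big(e^{2\pi B|\operatorname{Im}z|}\big).$$

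Let $Z(r)$ count the zeros of $W_k$ in $|z|\le r$. Jensen's formula yields $\int_1^RZ(r)\,dr/r\le4BR+O(1)$. Hence $Z(R)\le(4B+o(1))R$ along a sequence $R\to\infty$.

The disc $|z|\le R$ contains $(2/T+o(1))R$ of the discs $D_n$. At most $Z(R)/(w+1)$ of them violate (i). Put

$$\gamma=1-\frac{2BT}{w+1}>0 .$$

For large $R$ in our sequence, at least $\gamma R/T$ of these discs satisfy (i).

*One of them has controlled Wronskians.* Define

$$\Lambda_n=\sum_{j=1}^k\Big(\#\{\text{zeros of }W_j\text{ in }D_n\}+\iint_{D_n}|W_j'/W_j|^{1/2}\,dt\,ds\Big).$$

Every $W_j$ satisfies Lemma 2 with $\sigma=4\pi NF$. So for large $R$, the sum of $\Lambda_n$ over the discs contained in $|z|\le R$ is at most $C_1R$. How large $R$ must be depends on $E$, but $C_1$ does not. Thus some $n$ satisfies both (i) and $\Lambda_n\le C_2:=C_1T/\gamma$. Fix this $n$.

Cut the annulus $T/4<|z-nT|<T/2$ into $\lfloor C_2\rfloor+1$ open annuli of equal width $4\theta$. One of them contains no zero of any $W_j$. Let $\Gamma$ be its middle circle, and let $\rho$ be the radius of $\Gamma$. The functions $|W_j'/W_j|^{1/2}$ are subharmonic on this annulus. By the mean value inequality, they are at most $C_2/(\pi\theta^2)$ within distance $\theta$ of $\Gamma$. Cauchy's estimates now show that

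$$b_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}}$$

and its first $k$ derivatives are bounded on $\Gamma$ by a constant $C_3$.

*A differential inequality.* Write $\partial=d/dz$. Frobenius' factorization states that

$$(\partial-b_k)\cdots(\partial-b_1)\,g=0,\qquad g\in E. \tag{5}$$

To verify it, let $L_jg=W(g_1,\dots,g_j,g)/W_j$, where $W$ denotes the Wronskian. This is the unique monic operator of order $j$ that annihilates $g_1,\dots,g_j$. Since $L_{j-1}g_j=W_j/W_{j-1}$, we have $L_j=(\partial-b_j)L_{j-1}$, and (5) follows.

Expanding (5) gives

$$|g^{(k)}|^2\le C_4\sum_{l<k}|g^{(l)}|^2\qquad\text{on }\Gamma,\text{ for all }g\in E .$$

Integrate over $\Gamma$ and apply Parseval's identity. Put $U_j=|u_j|^2\rho^{2j}$ and $(j)_l=j(j-1)\cdots(j-l+1)$. As $T/4<\rho<T/2$, we obtain

$$\sum_{j\ge0}P(j)\,U_j\le0,\qquad P(j)=(j)_k^2-C_5\sum_{l<k}(j)_l^2 .$$

The polynomial $P$ is monic of degree $2k$, and $1\le k\le2N$. So there is a $J$, depending only on $C_5$ and $N$, with $P(j)\ge1$ for $j>J$. It follows that $\sum_{j>J}U_j\le C_6\sum_{j\le J}U_j$. For $\epsilon=r/\rho\le1$ this gives

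$$\sum_{j>J}U_j\epsilon^{2j}\le C_6\,\epsilon^{2J+2}\sum_{j\le J}U_j\le C_6\,\epsilon^2\sum_{j\le J}U_j\epsilon^{2j}.$$

Since $\epsilon\le4r/T$, this proves (4). ∎

### III. Reduction to polynomials

We equip entire functions with the norm $\|\sum_j\alpha_jz^j\|^2=\sum_j|\alpha_j|^2$ and the corresponding inner product.

**Lemma 4.** *Let $E_\nu$ be pair spaces of a common dimension $k$, let $n_\nu$ be given by Lemma 3, and let $0<\delta_\nu\to0$. Let $h_{\nu,1},\dots,h_{\nu,k}$ be any orthonormal basis of*

$$\widetilde E_\nu=\{\,z\mapsto g(n_\nu T+\delta_\nu z):g\in E_\nu\,\}.$$

*Along a subsequence, these bases converge locally uniformly to orthonormal polynomials $p_1,\dots,p_k$ of degree less than $K$. Every two-dimensional subspace of $\mathbb K[z]$ contained in their complex span is a low plane.*

*Proof.* Let $h=\sum_j\alpha_jz^j\in\widetilde E_\nu$ have norm one, and fix $R\ge1$. For large $\nu$, inequality (4) with $r=R\delta_\nu$ gives

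$$\sum_{j>J}|\alpha_j|^2R^{2j}\le C\delta_\nu^2R^{2J+2}.$$

So the tails of the Taylor series tend to zero, in norm and locally uniformly. The first $J+1$ coefficients are bounded. Hence a subsequence of the bases converges in both senses to orthonormal polynomials $p_1,\dots,p_k$.

The Wronskians converge locally uniformly to the Wronskian $W_\infty\not\equiv0$ of $p_1,\dots,p_k$. By Lemma 3(i), the Wronskian of $\widetilde E_\nu$ has at most $w$ zeros in $|z|<T/(2\delta_\nu)$. Hurwitz's theorem therefore gives $\deg W_\infty\le w$.

Let $d_1<\dots<d_k$ be the degrees that occur in the span of the $p_j$. In a monic basis with these degrees, the leading coefficient of the Wronskian is the Vandermonde determinant of the $d_j$, and

$$\deg W_\infty=\sum_{j=1}^k(d_j-j+1)\le w .$$

All summands are nonnegative. Thus $d_k\le w+k-1<K$, and for $k\ge2$,

$$d_{k-1}+d_k\le w+2k-3\le w+4N-3 .$$

Any two-dimensional subspace has a basis with two different degrees among the $d_j$. It is therefore a low plane. ∎

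### IV. Phase retrieval step

Suppose that there are spacings $\delta_\nu\to0$ and $\mathbb K$-valued signals $x_\nu\not\sim y_\nu$ in $\mathcal M^\infty$ whose samples (2) with spacing $\delta_\nu$ agree. We derive a contradiction.

Let $E_\nu$ be their pair space, take $n_\nu$ from Lemma 3, and set

$$\widetilde x_\nu(z)=x_\nu(n_\nu T+\delta_\nu z),\qquad\widetilde y_\nu(z)=y_\nu(n_\nu T+\delta_\nu z).$$

After passing to a subsequence, $\dim E_\nu$ is constant. So is the dimension $\ell\in\{1,2\}$ of the $\mathbb K$-span of $\widetilde x_\nu,\widetilde y_\nu$. Choose an orthonormal basis $h_{\nu,1},\dots,h_{\nu,\ell}$ of this span and extend it to an orthonormal basis of $\widetilde E_\nu$. If $\mathbb K=\mathbb R$, the first $\ell$ functions have real Taylor coefficients.

Let $\boldsymbol\xi_\nu,\boldsymbol\eta_\nu\in\mathbb K^\ell$ be the coordinates of $\widetilde x_\nu,\widetilde y_\nu$. Since $x_\nu\not\sim y_\nu$, the identity theorem gives $\boldsymbol\xi_\nu\not\sim\boldsymbol\eta_\nu$. So we can define

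$$\mathbf G_\nu=\frac{\boldsymbol\xi_\nu\boldsymbol\xi_\nu^*-\boldsymbol\eta_\nu\boldsymbol\eta_\nu^*}{\|\boldsymbol\xi_\nu\boldsymbol\xi_\nu^*-\boldsymbol\eta_\nu\boldsymbol\eta_\nu^*\|},\qquad\mathbf P_\nu=\big(\mathbf v(h_{\nu,1}),\dots,\mathbf v(h_{\nu,\ell})\big).$$

The tap vectors at the instant $n_\nu$ are $\mathbf P_\nu\boldsymbol\xi_\nu$ and $\mathbf P_\nu\boldsymbol\eta_\nu$. Equality of the samples at this instant means that

$$\mathbf a_m^*\mathbf P_\nu\mathbf G_\nu\mathbf P_\nu^*\mathbf a_m=0,\qquad m=1,\dots,M. \tag{6}$$

Along a further subsequence, $\mathbf G_\nu\to\mathbf G\ne0$, and Lemma 4 gives $\mathbf P_\nu\to\mathbf P=(\mathbf v(p_1),\dots,\mathbf v(p_\ell))$. The polynomials $p_1,\dots,p_\ell\in\mathbb K[z]$ are independent and have degree less than $K$, so $\mathbf P$ has rank $\ell$. Hence $\mathbf Q=\mathbf P\mathbf G\mathbf P^*\ne0$, while (6) gives $\mathbf a_m^*\mathbf Q\mathbf a_m=0$ for all $m$.

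If $\ell=1$, then $\mathbf v(p_1)\neq0$ is orthogonal to every $\mathbf a_m$, contrary to (A1). If $\ell=2$, then $p_1,p_2$ span a low plane, contrary to (A2).

### Summary

**Theorem 1.** *Let $N,B,F,T$ be given, and choose $K,M$ as in (3). For almost every $\mathbf a_1,\dots,\mathbf a_M\in\mathbb K^K$ there is a $\delta_0>0$ such that the following holds for all $0<\delta<\delta_0$. Any two $\mathbb K$-valued signals $x,y\in\mathcal M^\infty$ with the same samples (2) satisfy $x\sim y$. The system is robust on these signals, and its rate satisfies*

$$\frac MT\le4B+\frac{8N-4}T\quad(\mathbb K=\mathbb C),\qquad\qquad\frac MT\le2B+\frac{4N-1}T\quad(\mathbb K=\mathbb R).$$

*Proof.* Uniqueness was shown in Step IV, and the rates follow from (3).

If robustness failed, there would be $\tau,\varepsilon>0$ and a sequence of pairs of signals, bounded by one, whose sample differences tend to zero and whose distance on $[-\tau,\tau]$, modulo phase, exceeds $\varepsilon$. By (1) and Montel's theorem, a subsequence converges locally uniformly, and hence as tempered distributions. We may assume that the endpoints of the bands converge as well. The two limits then lie in $\mathcal M^\infty$, have equal samples, and have distance at least $\varepsilon$. This contradicts uniqueness. ∎

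*Remark.* For the signals of [1], the period $T=2/\Omega$ already gives the rate $(8N-2)\Omega$, compared with $8N\Omega$ there. As $T$ grows, the rate tends to $4N\Omega$.

*Remark.* No choice of modulators removes the exceptional set in [1]. Each sample there depends on the subband samples at two consecutive instants at most. With $u(t)=\sin(\pi\Omega t)/(\pi\Omega t)$, the signals $u\pm u(\cdot-2/\Omega)$ are therefore indistinguishable.

## 5. Discussion

**Sampling rate.** A *periodic system* of rate $M/T$ records

$$c_m^x[n]=\big|\langle x(\cdot+nT),h_m\rangle\big|^2=\Big|\int H_m(f)\,\widehat x(f)\,e^{2\pi\mathrm ifnT}df\Big|^2,\qquad m=1,\dots,M,$$

with arbitrary $h_m\in L^2(\mathbb R)$ and $H_m=\overline{\widehat h_m}$. On $\mathcal M^2$, this includes (2) and the system of [1].

We use the following bound of Heinosaari, Mazzarella and Wolf [3]; see also [15, §1.2]. Intensity measurements that determine every vector of $\mathbb C^d$ up to phase number at least $4d-3-2\alpha$. Here $\alpha\le\log_2d$ is the number of ones in the binary expansion of $d-1$.

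**Theorem 2.** *Let $S$ be admissible with measure $B$.*

*(a) No periodic system of rate less than $4B$ is robust on $\mathcal{PW}_S$.*

*(b) If $S=-S$, no periodic system with real $h_m$ and rate less than $2B$ determines all real signals in $\mathcal{PW}_S$ up to sign.*

*Proof.* (a) Let $P\in\mathbb N$ and $d=\lceil BPT\rceil$. Almost every point of $S$ is an interior point and a Lebesgue point of all $H_m$. Averaging over $f_0\in[0,1/(PT))$ shows that some coset $f_0+\mathbb Z/(PT)$ contains $d$ such points $f_1,\dots,f_d$. For $\boldsymbol\xi\in\mathbb C^d$ put

$$e_{\boldsymbol\xi}(t)=\sum_j\xi_je^{2\pi\mathrm if_jt},\qquad L_{m,n}(\boldsymbol\xi)=\sum_j\xi_jH_m(f_j)e^{2\pi\mathrm if_jnT}.$$

Since $|L_{m,n+P}|=|L_{m,n}|$, there are at most $MP$ different intensities. For large $P$ we have $MP<4d-3-2\log_2d$. Hence there are $\boldsymbol\xi\not\sim\boldsymbol\eta$ with $|L_{m,n}(\boldsymbol\xi)|=|L_{m,n}(\boldsymbol\eta)|$ for all $m,n$. Scale both by a common factor so that their $\ell^1$ norms are at most one.

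Let $\varphi_\epsilon(t)=\sin(\pi\epsilon t)/(\pi\epsilon t)$. For small $\epsilon$, the signals $\varphi_\epsilon e_{\boldsymbol\xi}$ and $\varphi_\epsilon e_{\boldsymbol\eta}$ lie in $\mathcal{PW}_S$ and are bounded by one. Before the modulus is taken, the sample of the first signal with index $(m,n)$ is

$$\sum_j\frac{\xi_j}\epsilon\int_{-\epsilon/2}^{\epsilon/2}H_m(f_j+s)\,e^{2\pi\mathrm i(f_j+s)nT}ds=\varphi_\epsilon(nT)\,L_{m,n}(\boldsymbol\xi)+o(1).$$

The error is uniform in $n$ because the $f_j$ are Lebesgue points. The same holds for $\boldsymbol\eta$, so the sample differences tend to zero uniformly as $\epsilon\to0$. On $[-1,1]$, however, the signals converge uniformly to $e_{\boldsymbol\xi}\not\sim e_{\boldsymbol\eta}$. Thus the system is not robust.

(b) We adapt the splitting argument of [2]. The number of integers $j$ with $f+j/(2T)\in S$ has mean $2BT>M$ over $f\in[0,1/(2T))$. So on a set of $f$ of positive measure, the $M$ equations

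$$\sum_jH_m\Big(f+\frac j{2T}\Big)\,\widehat u\Big(f+\frac j{2T}\Big)=0$$

have more than $M$ unknowns. Choose solutions of norm one measurably on this set, and put $\widehat u=0$ elsewhere. This defines a nonzero $u\in\mathcal{PW}_S$ whose samples vanish for all even $n$. Taking its real or imaginary part, we may assume that $u$ is real.

The samples of $v=u(\cdot+T)$ vanish for all odd $n$. Hence $u+v$ and $u-v$ have equal samples, although $u+v\ne\pm(u-v)$. ∎

Thus $4B$ is the infimum of the rates at which periodic systems recover all complex signals robustly, and $2B$ is the infimum for real systems and signals. Knowing the bands lowers neither value. We leave open whether these infima are attained in general. We also do not decide whether uniqueness without robustness is possible on the complex class $\mathcal M^2$ below $4B$.

**Extensions and variants.** If an exceptional set is accepted, as in [1], the rate can be halved again. The argument is simpler and combines the generic count of [2] with the overlapping blocks of [6]. For a grid of cells $\mathcal B_l=[l\Omega-\Omega/2,\,l\Omega+\Omega/2]$ covering $[-F,F]$, write

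$$x_l[j]=\int_{\mathcal B_l}\widehat x(f)\,e^{2\pi\mathrm ifj/\Omega}\,df$$

for the subband samples. They determine $x\in\mathcal M^2$.

**Theorem 3.** *(a) For every $\varepsilon>0$ there is a periodic system of rate less than $2B+\varepsilon$ with the following property. For each admissible $S$ of positive measure, every $x\in\mathcal{PW}_S$ outside a meagre set is determined up to phase among all signals in $\mathcal M^2$.*

*(b) Let $S$ consist of $N$ cells, so that $B=N\Omega$. Suppose that a system of period $q/\Omega$, $q\in\mathbb N$, has rate less than $2B$, and that each sample depends on finitely many $x_l[j]$. Then the signals it determines up to phase form a nowhere dense subset of $\mathcal{PW}_S$.*

*Proof.* (a) An admissible set meets at most $N'=\lfloor B/\Omega\rfloor+2N$ cells in positive measure. For $q\in\mathbb N$, form the blocks $\mathbf z[n]=(x_l[nq+j])_{l,\,0\le j\le q}$. Each block lies in the union $V$ of finitely many coordinate subspaces $V_{\mathcal I}$, indexed by the sets $\mathcal I$ of at most $N'$ cells. Their dimensions are at most $d=N'(q+1)$. We record $|\mathbf a_m^*\mathbf z[n]|^2$ for $m=1,\dots,2d$. The rate is at most $2(B+2N\Omega)(1+1/q)$, which is less than $2B+\varepsilon$ for small $\Omega$ and large $q$.

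For fixed $\mathbf z$, the nonzero matrices $\mathbf z\mathbf z^*-\mathbf z'\mathbf z'^*$ with $\mathbf z'\in V$ form a semialgebraic set of dimension at most $2d-1$. By Lemma 1, almost all weights determine $\mathbf z$ up to phase within $V$. By Fubini's theorem, we can fix weights that do so for almost every $\mathbf z$ in each $V_{\mathcal I}$. The remaining vectors form a semialgebraic null set, which is nowhere dense in $V_{\mathcal I}$. We add to this set the vectors whose entries with $j=0$ all vanish.

Let $\mathcal I$ index the cells that meet $S$ in positive measure. Distinct exponentials are linearly independent on sets of positive measure. So the map $x\mapsto\mathbf z[n]$ from $\mathcal{PW}_S$ to $V_{\mathcal I}$ is onto, and hence open. Consequently, outside a meagre set of signals $x$, no block is exceptional. Any signal in $\mathcal M^2$ with the same samples then has blocks $\lambda_n\mathbf z[n]$ with $|\lambda_n|=1$. Consecutive blocks share a nonzero entry, so all $\lambda_n$ are equal.

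(b) Here $M<2Nq$. The real and imaginary parts of the $x_l[j]$ are orthogonal coordinates on $\mathcal{PW}_S$. Call those with $1\le j\le Pq$ free. There are $2NPq$ free coordinates, and they influence only $MP+O(1)$ samples, which is fewer for large $P$.

These samples are polynomials in finitely many coordinates. Consider the open dense set of signals at which their Jacobian with respect to the free coordinates has its largest rank, and for which $x_l[0]\neq0$ for some $l$. There the constant rank theorem allows us to change the free coordinates alone without changing any sample. The new signal is not a phase multiple of the old one, because $x_l[0]$ is unchanged. ∎

**Algorithms and conditioning.** Unlike the construction in [1], our results come with no efficient reconstruction algorithm. In Theorem 1, the spacing $\delta_0$ and the modulus of robustness are obtained by compactness, and closely spaced taps may amplify noise strongly. Explicit weights, quantitative error bounds and fast recovery at rates near $4B$ remain to be found.
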